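# How Many Fair Aggregators Does an Energy Market Need? Sharp Thresholds and the Choice of the Fairness Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aggregators that share energy $\alpha$-fairly among their users also compete for it in a wholesale market. We determine when this competition makes the market efficient. There are $M$ aggregators with $N$ independently drawn users each. Utilities are smooth and strongly concave, willingness to pay has a positive Lipschitz density down to zero, and the price is smooth and convex. For $\alpha\ge1$, with fairness applied to the users who are not priced out, the market is efficient as $N\to\infty$ if and only if $M\gg\log N$ (for $\alpha=1$) or $M\gg N^{2\alpha-2}$ (for $\alpha>1$). Below this scale consumption per user vanishes, and at this scale we characterize the limit. For $\alpha<1$, the loss tends to zero as $M$ grows, whatever $N$ is.

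We then consider many aggregators, each with a continuum of users. Any common $\alpha\in(0,1)$ leaves every user at least as well off as in a market without aggregators, while $\alpha=0$ does not. For quadratic utilities with independent coefficients, and parameters bounded away from $1$, the best $\alpha$ lies strictly between $0$ and $1/6$. This holds both for market welfare and for the total surplus of an aggregator's own users, and the constant $1/6$ is sharp.

## I. Introduction

Small consumers reach wholesale electricity markets through aggregators. An aggregator is large enough to move the price, and it must also divide its purchase among unequal users. Li, Motoki and Zhang [1], [2] combined these two decisions in a game where each aggregator maximizes an $\alpha$-fair function [3] of its users' surpluses. The simulations in [1] raise three questions. How does the number of aggregators affect the outcome? How should $\alpha$ be set? Would an aggregator ever prefer a fair objective to the plain sum of surpluses?

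The classical answer to the first question is that many competitors make a market efficient [4]. Known exceptions come from production uncertainty [5] and from the way firms' shares are distributed among consumers [6]. Bounds on the price of fairness, such as those in [7], concern one planner with a fixed feasible set. They do not say whether competition removes the loss.

We show that the answer is decided by the users who barely participate. A user whose willingness to pay exceeds the price by $d$ consumes an amount of order $d$ and has a surplus of order $d^2$. To an $\alpha$-fair aggregator, the marginal value of a lower price for this user is therefore of order $d^{1-2\alpha}$. This is integrable at zero exactly when $\alpha<1$. For $\alpha\ge1$, a large aggregator may ration all of its users to help the marginal ones, even when its effect on the price is very small.

### A. Summary of Results and Contributions

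Theorem 2 gives the number of aggregators needed for efficiency when $1\le\alpha<\infty$, under Assumption 1 and the participation convention of Section II-B. In terms of the total population $n=MN$, the threshold is $\log n$ for proportional fairness and $n^{(2\alpha-2)/(2\alpha-1)}$ for $\alpha>1$. Below it, the fraction of optimal welfare that is realized tends to zero, even if $M\to\infty$. Proposition 3 shows that no such threshold arises for $\alpha<1$.

Theorems 4 and 5 answer the other two questions for many aggregators with a continuum of users and parameters bounded away from $1$. The equilibrium is then unique, and we compute its loss to leading order. For quadratic utilities with independent coefficients, a small positive $\alpha$ gives higher market welfare than $\alpha=0$. It also strictly dominates $\alpha=0$ for an aggregator that cares only about its users' total surplus.

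The last effect is a form of strategic delegation [8], [9], with the fairness rule as the commitment device. Chen et al. [10] found that fairness constraints can raise welfare in a different model, where one profit-maximizing aggregator sets incentive prices. We use the standard device of writing each player's action as a function of the market aggregate [11]. The main technical difficulty is that this function is random and has a singularity at every user's willingness to pay, while the equilibrium price depends on the same sample.

Section II gives the model, Section III proves the threshold, Section IV treats the choice of $\alpha$, and Section V concludes.

### B. Limitations

There is one period, no network and no dominant individual user. The threshold needs users close to the margin, which the positive density provides. For $\alpha\ge1$, we prove that equilibria exist when average utility is concave, which includes quadratic utilities. Section IV is asymptotic in $M$ and assumes that parameters are publicly fixed before trading. Its comparison with a market without aggregators does not imply that no single user would gain by leaving.

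## II. Problem Formulation and Preliminaries

Each of $M$ aggregators serves $N$ users. A user of type $(b,v)$ who consumes $x\ge0$ has utility $U(x)=bx-V_v(x)$. Write $\langle\cdot\rangle_j$ for the average over the users of aggregator $j$, and $\langle\cdot\rangle$ for the average over all users. Supply scales with the population, so the price is $p=P(\langle x\rangle)$. A user's surplus is $s=U(x)-px$.

**Assumption 1.**

a) The index $v$ ranges over a compact metric space, $V_v(0)=V_v'(0)=0$, and $V_v''(x)$ is jointly continuous with $0<k\le V_v''\le K$.

b) Types are independent with law $g(b,v)\,db\,\nu(dv)$, where $b\in[0,B]$ and $\nu$ is a probability measure. The density $g$ is continuous, positive, and Lipschitz in $b$ uniformly in $v$.

c) $P$ is convex and $C^2$, with $P(0)=0$ and $P'(0)>0$.

This assumption holds throughout. It covers the small users simulated in [1], where $V=ax^2$, the coefficients $a,b$ are uniform, and $P$ is linear. Put $Q=P^{-1}$ and $\gamma(p)=P'(Q(p))$. The letters $c,C$ denote positive constants independent of $M$ and $N$.

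### A. Game Between Aggregators

Let $f_\alpha(s)=s^{1-\alpha}/(1-\alpha)$ for $\alpha\ne1$, and $f_1=\log$. Given the other purchases, aggregator $j$ chooses its users' consumptions to maximize $\langle f_\alpha(s)\rangle_j$, subject to $x\ge0$ and $s\ge0$ for these users. It anticipates its effect on $p$. This is equivalent to choosing a total and then dividing it, as in [1].

Nonnegative surplus implies $x\le2(b-p)^+/k\le\bar x:=2B/k$. One aggregator can therefore move the price by at most $C/M$. Every feasible profile has $p\le\bar p$, where $\bar p<B$ solves $Q(\bar p)=2(B-\bar p)/k$.

### B. Users Who Are Priced Out

Call a user *active* if $b>p$. Inactive users necessarily have zero surplus. For $\alpha\ge1$, one such user makes the payoff $-\infty$, so a convention is needed.

**Definition 1.** For $\alpha\ge1$, a feasible profile with price $p$ is a *participation equilibrium* if it is a pure Nash equilibrium, with finite payoffs, of the game restricted to the users with $b>p$. This set of users is held fixed when deviations are considered.

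Another usual convention maximizes first the number of users with positive surplus and then the fair objective among them [12]. Every pure equilibrium under that convention is a participation equilibrium, because an unserved active user could be served at an arbitrarily small cost.

### C. Limiting Case: Price-Taking Users

For $d=b-p>0$, let $D(d,v)$ solve $V_v'(D)=d$. Put $S=dD-V_v(D)$ and $H=1/V_v''(D)$. These are the price-taking demand, surplus and demand slope, and we set them to zero for $d\le0$. For $d>0$,
$$d/K\le D\le d/k,\qquad d^2/(2K)\le S\le d^2/(2k).$$

Market welfare per user is
$$W=\langle U(x)\rangle-\int_0^{\langle x\rangle}P=\langle s\rangle+\int_0^pQ. \tag{1}$$
Let $G(q)=\langle S(b-q,v)\rangle+\int_0^qQ$. Since $U(x)\le S(b-q,v)+qx$ and $qy-\int_0^yP\le\int_0^qQ$, we have $W\le G(q)$ for all $q\ge0$. Equality holds at the price-taking equilibrium. The optimal welfare is thus $W^*=\min G$, and
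$$W^*-W=\langle S(b-p,v)-s\rangle-\big(G(p)-\min G\big). \tag{2}$$

Replacing averages by expectations gives the continuum market. Its competitive price $p^*\in(0,\bar p)$ solves $Q(p)=\bar D(p):=\mathbb E D(b-p,v)$. By the law of large numbers, $W^*$ converges in probability, as $N\to\infty$, to the positive optimal welfare of this market.

Finally, for $\lambda\ge0$ and $d>0$, let $\xi(\lambda,d,v)$ maximize $f_\alpha(dx-V_v(x))-\lambda x$ over the consumptions with nonnegative surplus. Then $\xi\le D$. At this point write
$$s=d\xi-V_v(\xi),\qquad m=d-V_v'(\xi),\qquad w=\xi s^{-\alpha}.$$
We set all four quantities to zero for $d\le0$. For $d>0$,
$$s\ge k\xi^2/2,\qquad D-\xi\le m/k,\qquad S-s\le m^2/(2k). \tag{3}$$
If $\alpha>0$, then $\xi>0$ and $m=\lambda s^\alpha$. If $\alpha=0$, then $m=\min(d,\lambda)$ and $w=\xi$.

For $\alpha>0$, we have $\lambda s^\alpha\le B$. Together with (3) and $\xi\le d^+/k$, this shows that $\xi$ and $s$ extend to jointly continuous functions for $\lambda\in[0,\infty]$ and $|d|\le B$, vanishing at $\lambda=\infty$. We metrize $[0,\infty]$ through $u\mapsto u/(1+u)$. Define
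$$X(\lambda,p)=\mathbb E\,\xi(\lambda,b-p,v),\qquad \Sigma(\lambda,p)=\mathbb E\,s(\lambda,b-p,v).$$

## III. Efficiency of the Aggregator Game

**Proposition 1 (Existence).** Let $1\le\alpha<\infty$, and suppose every $U(x)/x$ is concave. Then a participation equilibrium exists for all $M$, $N$ and all realized types.

For $\alpha\ge1$, define the critical scale
$$\psi=\begin{cases}\log N,&\alpha=1,\\ N^{2\alpha-2},&\alpha>1.\end{cases}$$
Let $h_v=1/V_v''(0)$. For $\alpha=1$, put $Z(p)=2\int g(p,v)\,\nu(dv)$. For $\alpha>1$, put $\beta=1/(2\alpha-1)$, and let $Z(p)$ be the positive stable random variable with
$$\mathbb Ee^{-uZ(p)}=\exp\Big(-\Gamma(1-\beta)\,u^\beta\int(2^\alpha h_v^{1-\alpha})^\beta g(p,v)\,\nu(dv)\Big). \tag{4}$$
In both cases, $Z(p)$ is distributed as a fixed variable in $(0,\infty)$ times a positive continuous function of $p$.

**Theorem 2 (Sharp threshold).** Let all aggregators use the same $\alpha\in[1,\infty)$. Let $N\to\infty$ and $M/\psi\to\kappa\in[0,\infty]$. The following hold in probability, uniformly over all participation equilibria.

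a) If $\kappa=\infty$, then $W/W^*\to1$.

b) If $\kappa=0$, then $p$, $\langle x\rangle$ and $W/W^*$ all tend to zero.

c) If $0<\kappa<\infty$, then $W/W^*$ lies in a fixed compact subset of $(0,1)$ with probability tending to one. More precisely, put $\Lambda(p)=\gamma(p)Z(p)/\kappa$. Then $(p,W)$ approaches the set of solutions of
$$Q(p)=\mathbb E\,X(\Lambda(p),p),\qquad W=\mathbb E\,\Sigma(\Lambda(p),p)+\int_0^pQ. \tag{5}$$
If $g$ does not depend on $b$, this set is a single point.

Passing to subsequences shows that efficiency holds if and only if $M/\psi\to\infty$. The situation is different when zero surplus has a finite value. Call a feasible profile an $\varepsilon$-equilibrium if no aggregator can raise its payoff by more than $\varepsilon$.

**Proposition 3.** Let the payoffs be $\langle f(s)\rangle_j$, where $f$ is continuous, concave and strictly increasing on $[0,\infty)$, with $f(0)=0$. For all $M$, $N$ and all realized types, every $\varepsilon$-equilibrium satisfies
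$$W^*-W\le C\big(\varepsilon+f(C/M)\big).$$
The efficient allocation is an $f(C/M)$-equilibrium.

For $f=f_\alpha$ with $\alpha<1$, the bound is $O(\varepsilon+M^{\alpha-1})$. The proposition also covers $f(s)=f_\alpha(s+\eta)-f_\alpha(\eta)$ for any finite $\alpha$ and fixed $\eta>0$. Adding a fixed baseline to each surplus therefore prevents the collapse in Theorem 2.

### A. First-Order Conditions and Proof of Proposition 1

Let $\alpha\ge1$. At a participation equilibrium, active users have positive consumption and surplus. Differentiating the payoff in each active user's consumption gives
$$x=\xi(\lambda_j,b-p,v),\qquad \lambda_j=\frac{\gamma(p)}M\,\langle w(\lambda_j,b-p,v)\rangle_j. \tag{6}$$
The right side of the second equation is the cost of raising the price. The existence argument in [1] omits this term when it differentiates the payoff, and we do not rely on that argument.

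For an active user, $\xi$ decreases strictly from $D$ to $0$ as $\lambda$ grows. Hence $w/\lambda=\xi/m$ decreases strictly from $\infty$ to $0$. If aggregator $j$ has an active user at price $p$, the second equation in (6) therefore has a unique solution $\lambda_j(p)>0$. Otherwise put $\lambda_j(p)=0$. For every $t>0$,
$$\lambda_j(p)-t\quad\text{has the sign of}\quad\frac{\gamma(p)}M\langle w(t,b-p,v)\rangle_j-t. \tag{7}$$

Define $w_0(d,v)=2^\alpha h_v^{1-\alpha}d^{1-2\alpha}$ for $d>0$, and $w_0=0$ otherwise. Put
$$T_j(p)=\langle w_0(b-p,v)\rangle_j.$$

**Lemma 1.** The following hold uniformly in $N$, the types and $p\in[0,B]$.

a) For each $t>0$ there is $R$, independent of $M$, such that $T_j(p)>RM$ implies $\lambda_j(p)>t$.

b) As $M\to\infty$, the distance in $[0,\infty]$ between $\lambda_j(p)$ and $\gamma(p)T_j(p)/M$ tends to zero.

*Proof.* Fix $\lambda=t$. As $d\downarrow0$, we have $m\le tS^\alpha=O(d^2)$. By (3), $\xi\sim h_vd$ and $s\sim h_vd^2/2$, so $w\sim w_0$, uniformly in $v$. Both $w$ and $w_0$ are bounded when $d$ is bounded away from zero. For each $\varepsilon\in(0,1)$, it follows that
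$$\big|\langle w(t,b-p,v)\rangle_j-T_j(p)\big|\le\varepsilon T_j(p)+C_{t,\varepsilon}.$$
Part a) follows from (7) with $\varepsilon=1/2$.

For large $M$, (7) also gives $\lambda_j>t$ when $\gamma T_j/M>t\frac{1+\varepsilon}{1-\varepsilon}$, and $\lambda_j<t$ when $\gamma T_j/M<t\frac{1-\varepsilon}{1+\varepsilon}$. Applying this to a fine finite grid of values $t$ proves b). ∎

*Proof of Proposition 1.* Let $r_j(p)=\langle\xi(\lambda_j(p),b-p,v)\rangle_j$. This function is right-continuous, and it is continuous except at the values $b$ of the users of $j$. As $p$ increases to such a value, $T_j(p)\to\infty$, so $r_j(p)\to0$ by Lemma 1a). All jumps are therefore upward.

Thus $E(p)=M^{-1}\sum_jr_j(p)-Q(p)$ is right-continuous and upper semicontinuous, with $E(0)\ge0>E(B)$. It vanishes at $\sup\{p\le B:E(p)\ge0\}$. This gives a profile that clears the market and satisfies (6).

To see that (6) is sufficient, use the factorization from [2, Theorem 3]:
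$$\log s=\log x+\log\big(U(x)/x-P(\langle x\rangle)\big).$$
This is concave in the aggregator's allocation, on the convex set where both factors are positive for all active users. Since $u\mapsto f_\alpha(e^u)$ is concave and increasing for $\alpha\ge1$, the payoff is concave there. Elsewhere it is $-\infty$ or the allocation is infeasible. ∎

### B. A Limit Law That Is Uniform in the Price

At a fixed price, $T_j$ is a classical heavy-tailed sum [13]. The equilibrium price depends on the sample, so we need a statement at all prices simultaneously.

**Lemma 2.** Let $N\to\infty$. Assume $M\ge c\log N$ if $\alpha=1$, and $M/\log N\to\infty$ if $\alpha>1$. For every continuous $F:[0,\infty]\times[0,\bar p]\to\mathbb R$,
$$\sup_{p\le\bar p}\Big|\frac1M\sum_jF\big(T_j(p)/\psi,p\big)-\mathbb EF(Z(p),p)\Big|\to0\quad\text{in probability.}$$

*Proof. Step 1: one aggregator.* Let $p_N\to p$ in $[0,\bar p]$, and let $u>0$. By independence, $\mathbb Ee^{-uT_1(p_N)/\psi}=(1-I_N/N)^N$, where
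$$I_N=N\int\!\!\int_0^{B-p_N}\big(1-e^{-uw_0(t,v)/(N\psi)}\big)\,g(p_N+t,v)\,dt\,\nu(dv).$$

If $\alpha>1$, then $w_0(t,v)/(N\psi)=w_0(Nt,v)$. Substitute $r=Nt$ and use
$$\int_0^\infty(1-e^{-Ar^{-1/\beta}})\,dr=\Gamma(1-\beta)A^\beta.$$
Dominated convergence shows that $-I_N$ tends to the exponent in (4).

If $\alpha=1$, put $\delta=2u/(N\log N)$. Since $g$ is Lipschitz, the inner integral is
$$\int_0^{B-p_N}(1-e^{-\delta/t})\,g(p_N+t,v)\,dt=\delta\big(g(p_N,v)\log(1/\delta)+O(1)\big).$$
Hence $I_N\to uZ(p)$.

In both cases $T_1(p_N)/\psi$ converges in law to $Z(p)$. The sequence $p_N$ was arbitrary, so $\mathbb EF(T_1(p)/\psi,p)\to\mathbb EF(Z(p),p)$ uniformly in $p$. For $\alpha=1$ the limit is deterministic. In that case we also have, for each $\varepsilon>0$,
$$\eta_N:=\sup_p\Pr\big(|F(T_1(p)/\psi,p)-F(Z(p),p)|>\varepsilon\big)\to0.$$

*Step 2: a grid.* Consider the $O(N^3)$ multiples of $N^{-3}$ in $[0,\bar p]$. For $\alpha>1$, Hoeffding's inequality bounds the probability that the average over $j$ deviates from its mean by $\varepsilon$ at one grid point by $2e^{-c\varepsilon^2M}=o(N^{-3})$.

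For $\alpha=1$, the probability that more than $\varepsilon M$ aggregators deviate by more than $\varepsilon$ at one grid point is at most
$$2^M\eta_N^{\varepsilon M}=(2\eta_N^\varepsilon)^M=o(N^{-3}). \tag{8}$$
Here we used $M\ge c\log N$. Since $F$ is bounded, a union bound proves the claim on the grid.

*Step 3: between grid points.* Call $j$ exceptional at a grid point $q$ if one of its users has $b\in[q,q+N^{-2}]$. This has probability $O(1/N)$. By the same bound as in (8), with probability tending to one, no grid point has more than $\varepsilon M$ exceptional aggregators.

Suppose $j$ is not exceptional at $q$, and $q\le p\le q+N^{-3}$. Its active users are the same at both prices, and each has $(b-p)/(b-q)\in[1-1/N,1]$. Therefore
$$T_j(q)\le T_j(p)\le(1-1/N)^{1-2\alpha}\,T_j(q).$$
Uniform continuity of $F$ completes the proof. ∎

We also need an ordinary uniform law of large numbers. The functions $\xi$ and $s$ are continuous on a compact set. A finite net and Chebyshev's inequality give
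$$\mathbb E\sup_{\lambda,p}\big|\langle\xi(\lambda,b-p,v)\rangle_j-X(\lambda,p)\big|\to0,$$
and likewise for $s$ and $\Sigma$. Average over $j$ and apply Markov's inequality. For any sequence $M$, all equilibria then satisfy
$$\begin{aligned}Q(p)&=\frac1M\sum_jX(\lambda_j(p),p)+o(1),\\ W&=\frac1M\sum_j\Sigma(\lambda_j(p),p)+\int_0^pQ+o(1),\end{aligned} \tag{9}$$
where the errors tend to zero in probability, uniformly over equilibria.

### C. Proof of Theorem 2 when $\kappa>0$

Here $M\to\infty$ and Lemma 2 applies.

Suppose $\kappa=\infty$. Apply Lemma 2 to a continuous cutoff function. Uniformly in $p$, the fraction of aggregators with $T_j(p)>2R\psi$ is at most $\sup_p\Pr(Z(p)>R)+o(1)$, which is small for large $R$. For the other aggregators, $\lambda_j(p)\to0$ by Lemma 1b). The first equation in (9) becomes $Q(p)=\bar D(p)+o(1)$, so $p\to p^*$. The second then shows that $W$ tends to the optimal continuum welfare. This proves a).

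Suppose $0<\kappa<\infty$. By Lemma 1b) and uniform continuity, we may replace $\lambda_j(p)$ in (9) by $\gamma(p)T_j(p)/(\kappa\psi)$. Apply Lemma 2 to $F(z,p)=X(\gamma(p)z/\kappa,p)$ and to the same expression with $\Sigma$. Both equations in (5) then hold up to $o(1)$. Their terms are continuous on $[0,\bar p]$, so $(p,W)$ approaches their compact solution set.

Every solution has $p>0$, because $X(\lambda,0)>0$ for finite $\lambda$. Hence it has $W>0$. It also describes a randomized allocation in the continuum market in which active users have marginal utility strictly above the clearing price. By strict concavity, the price-taking allocation is the only optimal one, so $W$ is strictly below the optimum. Compactness gives the first claim in c).

If $g$ does not depend on $b$, the law of $Z(p)$ does not depend on $p$, and
$$X(\lambda,p)=\int\!\!\int_0^{B-p}\xi(\lambda,t,v)\,g(v)\,dt\,\nu(dv)$$
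is nonincreasing in both arguments. Since $\gamma$ is nondecreasing and $Q$ is strictly increasing, (5) has exactly one solution. ∎

### D. Proof of Theorem 2 when $\kappa=0$

We claim that for each $R$,
$$\sup_{p\le\bar p}\ \frac1M\,\#\{j:T_j(p)\le RM\}\to0\quad\text{in probability.} \tag{10}$$
Given (10), Lemma 1a) shows that, for each $t$, all but a vanishing fraction of the $\lambda_j(p)$ exceed $t$. Both $X$ and $\Sigma$ vanish at $\lambda=\infty$. Thus (9) gives $\langle x\rangle=Q(p)\to0$ and $W\to0$, which proves b).

By passing to subsequences, it suffices to prove (10) in two cases.

*Case 1: $M\ge\log^2N$.* Since $M=o(\psi)$, we have $\alpha>1$, and Lemma 2 applies. For any $\delta>0$, eventually $RM\le\delta\psi$. A continuous cutoff then bounds the left side of (10) by $\sup_p\Pr(Z(p)\le2\delta)+o(1)$. Let $\delta\downarrow0$.

*Case 2: $M<\log^2N$.* The Dvoretzky–Kiefer–Wolfowitz inequality [14] says that an empirical distribution function of $N$ independent samples has uniform error above $t$ with probability at most $2e^{-2Nt^2}$. With probability tending to one, the error for the values $b$ is therefore at most $N^{-1/3}$ in every aggregator.

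On this event, let $p\le\bar p$ and $N^{-1/4}\le\delta\le(B-\bar p)/2$. The interval $(p+\delta,p+2\delta]$ contains a fraction at least $c\delta$ of each aggregator's users. It contributes at least $c\delta^{2-2\alpha}$ to $T_j(p)$. Summing over dyadic $\delta$ gives $T_j(p)\ge c\log N$ if $\alpha=1$, and $T_j(p)\ge cN^{(\alpha-1)/2}$ if $\alpha>1$. In either case the bound eventually exceeds $RM$. ∎

**Remark (max-min fairness).** For $\alpha=\infty$, no number of aggregators prevents collapse as $N\to\infty$. In any participation equilibrium, the minimum active surplus is positive, since small positive consumptions achieve this. Each active user has exactly this surplus and has $x\le D$. Otherwise, reducing that user's consumption slightly would lower the price and raise the minimum. By (3), $x\le d_{\min}/k$, where $d_{\min}$ is the smallest positive $b-p$ in the aggregator. This is at most the largest gap left by its values $b$ in $[0,B]$, which tends to zero in mean.

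### E. Proof of Proposition 3

Concavity gives $|f(s)-f(s')|\le f(|s-s'|)$. Also, $S$ is Lipschitz in the price.

Aggregator $j$ can deviate so that each of its users consumes $D(b-p',v)$, where $p'$ is the resulting price. Such a $p'$ exists by the intermediate value theorem, and $|p'-p|\le C/M$. At an $\varepsilon$-equilibrium, therefore,
$$\langle f(S(b-p,v))-f(s)\rangle_j\le\varepsilon+f(C/M).$$
We have $0\le s\le S\le B^2/(2k)$, and the slope of $f$ is bounded below by a positive constant on this range. Average over $j$ and use (2) to obtain the bound.

At the efficient allocation, every user already has surplus $S$. A deviation raises each surplus by at most $C/M$, which proves the last claim. ∎

## IV. Choosing the Fairness Parameter

Section III suggests that large aggregators should use $\alpha<1$. To compare these values, let each aggregator serve a unit mass of users with the type law of Assumption 1. Averages become expectations, and allocations that agree almost everywhere are identified. Payoffs are finite, so no participation convention is needed.

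Fix $\bar\alpha\in[1/2,1)$ and allow parameters $\alpha_1,\dots,\alpha_M\in[0,\bar\alpha]$. Constants may depend on $\bar\alpha$. A subscript $*$ denotes evaluation at $p^*$, and expectations of these quantities are restricted to $\{b>p^*\}$. Define
$$\rho=\frac1{\gamma_*}+\mathbb EH_*,\qquad\mu_\alpha=\gamma_*\,\mathbb E[D_*S_*^{-\alpha}]\,S_*^\alpha,$$
$$L(\alpha)=\frac12\mathbb E[H_*\mu_\alpha^2]-\frac{(\mathbb E[H_*\mu_\alpha])^2}{2\rho},\qquad \Omega(\alpha)=\frac{\mathbb ED_*\;\mathbb E[H_*\mu_\alpha]}\rho-\frac12\mathbb E[H_*\mu_\alpha^2].$$

**Theorem 4.** For all sufficiently large $M$ and all parameters in $[0,\bar\alpha]$, the continuum game has exactly one pure Nash equilibrium. It has the following properties as $M\to\infty$.

a) With a common parameter $\alpha$, we have $M^2(W^*-W)\to L(\alpha)$, uniformly on $[0,\bar\alpha]$.

b) If one aggregator changes its parameter from $\alpha$ to $\alpha'$, its users' mean equilibrium surplus changes by $(\Omega(\alpha')-\Omega(\alpha)+o(1))/M^2$, uniformly in all parameters.

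c) Fix a common $\alpha\in(0,\bar\alpha]$. For large $M$, every user has at least the surplus $S(b-p^*,v)$ of the market without aggregators, and every active user has strictly more. With common $\alpha=0$ and large $M$, a positive mass of users has strictly less.

**Theorem 5.** Suppose in addition that $U(x)=bx-ax^2$, with $a$ and $b$ independent. There are $\alpha_W,\alpha_U\in(0,1/6)$ such that the following hold for all sufficiently large $M$ and every $\alpha\in\{0\}\cup[1/6,\bar\alpha]$.

a) Market welfare is strictly higher under the common parameter $\alpha_W$ than under the common parameter $\alpha$.

b) Whatever parameters in $[0,\bar\alpha]$ its rivals use, an aggregator's users have strictly higher mean surplus when it uses $\alpha_U$ than when it uses $\alpha$.

In neither statement can $1/6$ be replaced by a smaller universal constant.

### A. Proof of Theorem 4: Existence and Uniqueness

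Let $p_1=(\bar p+B)/2$. For large $M$, every unilateral deviation from a feasible profile has price at most $p_1$. The estimates below are uniform in $\alpha\in[0,\bar\alpha]$.

*Individual estimates.* The function $x\mapsto f_\alpha(dx-V_v(x))$ has second derivative at most $-c_0<0$ where the surplus is positive, because surpluses are bounded. Hence $\xi$ is Lipschitz in $\lambda$. Let $\pi(\lambda,d,v)$ be the maximum value in the definition of $\xi$, with $\pi=0$ for $d\le0$. Every feasible $x$ satisfies
$$f_\alpha(dx-V_v(x))\le\pi(\lambda,d,v)+\lambda x-\tfrac{c_0}2(x-\xi)^2. \tag{11}$$
By (3), $D-\xi\le C\lambda$. The expression $w=\xi^{1-\alpha}(s/\xi)^{-\alpha}$ increases with $\xi$. It is therefore nonincreasing in $\lambda$, and
$$w\le DS^{-\alpha}\le Cd^{1-2\bar\alpha}.$$
The envelope theorem gives $\pi(\lambda,d,v)=\int_0^dw(\lambda,t,v)\,dt$.

*Averaging over types.* Suppose $\phi(d,v)$ vanishes for $d\le0$ and satisfies $|\phi|\le Ad^{1-2\bar\alpha}$ for $0<d\le B$. Then
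$$\mathbb E\phi(b-p,v)=\int\!\!\int_0^{B-p}\phi(t,v)\,g(p+t,v)\,dt\,\nu(dv)$$
is $CA$-Lipschitz in $p\in[0,p_1]$. Indeed, $g$ is Lipschitz, the bound on $\phi$ is integrable, and the upper endpoint stays away from zero.

It follows that $X(\lambda,p)$ and $\bar w(\lambda,p):=\mathbb Ew$ are $C$-Lipschitz in $p$, and that $\bar D(p)-X(\lambda,p)$ is $C\lambda$-Lipschitz in $p$. Also, $\Pi(\lambda,p):=\mathbb E\pi$ satisfies $\partial_p\Pi=-\bar w$.

The right side of
$$\lambda=\gamma(p)\,\bar w(\lambda,p)/M \tag{12}$$
is continuous and nonincreasing in $\lambda$. So (12) has a unique solution $\lambda_\alpha(p)$, which is at most $C/M$ and is $(C/M)$-Lipschitz in $p$. Write
$$r_\alpha(p):=X(\lambda_\alpha(p),p)=\bar D(p)-e_\alpha(p).$$
Then $0\le e_\alpha\le C/M$, and $e_\alpha$ is $(C/M)$-Lipschitz.

*Best responses.* Let $z$ be the sum of the other aggregators' mean purchases in a feasible profile. By continuity, there is $y\in[0,\bar x]$ with $y=r_\alpha(p)$ and $p=P((z+y)/M)$. For any such $y$, put $\lambda=\lambda_\alpha(p)$. We claim that $\xi(\lambda,b-p,v)$ is the unique best response. Its payoff is $\Pi(\lambda,p)+\lambda y$.

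Consider a deviation with mean purchase $y+\delta$ and price $p'$. Then $|p'-p|\le C|\delta|/M$, and convexity gives $p'-p\ge\gamma(p)\delta/M$. By (12) and the Lipschitz bound on $\bar w$,
$$\Pi(\lambda,p')\le\Pi(\lambda,p)-\lambda\delta+C\delta^2/M^2.$$
Moreover, $|y+\delta-X(\lambda,p')|\ge(1-C/M)|\delta|$. Integrate (11) at price $p'$ and apply Jensen's inequality. The gain from deviating is at most
$$C\delta^2/M^2-\tfrac{c_0}2(1-C/M)^2\delta^2.$$
For large $M$ this is negative unless $\delta=0$. If $\delta=0$, the price is unchanged, and (11) shows that every different allocation is strictly worse. This proves the claim.

Equilibria therefore correspond exactly to the solutions $p\in[0,\bar p]$ of
$$Q(p)-\bar D(p)+\frac1M\sum_je_{\alpha_j}(p)=0. \tag{13}$$
The left side is continuous, nonpositive at $0$ and positive at $\bar p$. Its difference quotients are at least $1/\gamma(B)-C/M>0$. There is exactly one solution, and it satisfies $0\le p^*-p\le C/M$.

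### B. Proof of Theorem 4: Welfare and Surplus

Let $M\to\infty$, $|p-p^*|\le C/M$ and $\alpha_M\to\alpha$. Dominated convergence in (12) gives $M\lambda_{\alpha_M}(p)\to\gamma_*\mathbb E[D_*S_*^{-\alpha}]$. A user with $b<p^*$ is eventually inactive. A user with $b>p^*$ has $\xi\to D_*>0$, and hence $Mm\to\mu_\alpha$. Taylor's theorem gives
$$M(D-\xi)\to H_*\mu_\alpha,\qquad M^2(S-s)\to H_*\mu_\alpha^2/2.$$
Both expressions are uniformly bounded, by (3). Put $\ell_\alpha(p)=\mathbb E(S-s)$, evaluated at price $p$ and multiplier $\lambda_\alpha(p)$. Since the sequences were arbitrary and the limits are continuous in $\alpha$,
$$Me_\alpha(p)\to\mathbb E[H_*\mu_\alpha],\qquad M^2\ell_\alpha(p)\to\tfrac12\mathbb E[H_*\mu_\alpha^2], \tag{14}$$
uniformly in $\alpha\in[0,\bar\alpha]$ and $|p-p^*|\le C/M$.

*Part a).* The function $G'=Q-\bar D$ is $C^1$, vanishes at $p^*$, and has derivative $\rho$ there. With a common parameter, (13) and (14) give
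$$M(p^*-p)\to\mathbb E[H_*\mu_\alpha]/\rho. \tag{15}$$
By (2), $W^*-W=\ell_\alpha(p)-\frac12(\rho+o(1))(p^*-p)^2$. This proves a).

*Part b).* Let the change of parameter move the price from $p$ to $p'$. Subtract the two versions of (13). Since every $e_{\alpha_j}$ is $(C/M)$-Lipschitz,
$$(\rho+o(1))(p'-p)=-\big(e_{\alpha'}(p)-e_\alpha(p)\big)/M.$$
The users' mean surplus is $\mathbb ES(b-p,v)-\ell_\alpha(p)$. Its first term changes by $-(\mathbb ED_*+o(1))(p'-p)$. Now (14) gives b).

*Part c).* Let $\Delta=p^*-p$. By (15), $\Delta\ge c/M$. Suppose $\alpha>0$, and let $d=b-p$. Users with $d\le\Delta$ have zero surplus without aggregators, and those who are active now have positive surplus. For $d>\Delta$, the lower price is worth
$$S(d,v)-S(d-\Delta,v)\ge d\Delta/(2K).$$
By (3), rationing costs at most $Cd^{4\alpha}/M^2$. The ratio of this cost to the gain is at most
$$Cd^{4\alpha-1}/M\le C\max(M^{-1},M^{-4\alpha})\to0.$$

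For $\alpha=0$, we have $M\lambda\to\mu_0$, while $M\Delta\to\mu_0\,\mathbb EH_*/\rho<\mu_0$. The users with $p^*<b\le p+\lambda$ thus have positive mass. They receive nothing, although they would have positive surplus without aggregators. ∎

### C. Proof of Theorem 5

The functions $L$ and $\Omega$ are continuous, and the limits in Theorem 4 are uniform. It suffices to show that all minimizers of $L$ and all maximizers of $\Omega$ on $[0,\bar\alpha]$ lie in $(0,1/6)$.

Put $h=1/(2a)$ and $d=b-p^*$, so that $H_*=h$, $D_*=hd$ and $S_*=hd^2/2$. Let $\tilde{\mathbb E}$ be expectation under the type law weighted by $H_*/\mathbb EH_*$. Under this law, $h$ and $d$ remain independent. Define
$$\theta=\mathbb EH_*/\rho\in(0,1),\qquad A_i(\alpha)=\tilde{\mathbb E}\big[(\mu_\alpha/\mu_0)^i\big],\quad i=1,2.$$
Note that $\mathbb ED_*/\rho=(1-\theta)\mu_0$. After dividing $L$ and $\Omega$ by the positive constant $\mu_0^2\,\mathbb EH_*/2$,
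$$L=A_2-\theta A_1^2,\qquad\Omega=2(1-\theta)A_1-A_2. \tag{16}$$
We have $A_1(0)=A_2(0)=1$ and $A_2\ge A_1^2$.

Let $\varphi_h(t)=\log\tilde{\mathbb E}h^t$ and $\varphi_d(t)=\log\tilde{\mathbb E}d^t$. Both are smooth and convex for $t>-1$, and $\varphi_d$ is strictly convex. By independence,
$$\log A_i=\varphi_h(i\alpha)+i\varphi_h(-\alpha)+\varphi_d(2i\alpha)+i\varphi_d(1-2\alpha)-i\varphi_d(1).$$
Thus $\sigma_i:=A_i'/A_i$ satisfies
$$\sigma_i/i=\varphi_h'(i\alpha)-\varphi_h'(-\alpha)+2\big[\varphi_d'(2i\alpha)-\varphi_d'(1-2\alpha)\big].$$
Convexity gives three facts:

- At $\alpha=0$, we have $\sigma_2=2\sigma_1<0$.
- For $\alpha>0$, we have $\sigma_2>2\sigma_1$. Hence $A_2/A_1^2$ is strictly increasing.
- For $\alpha\ge1/6$, we have $4\alpha\ge1-2\alpha$, and so $\sigma_2\ge0$.

At zero, $L'=2(1-\theta)\sigma_1<0$ and $\Omega'=-2\theta\sigma_1>0$. So zero is optimal for neither objective. For $\alpha\ge1/6$,
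$$L'=\sigma_2A_2-2\theta\sigma_1A_1^2>\sigma_2(A_2-\theta A_1^2)\ge0.$$
This proves a).

For b), fix $\alpha\ge1/6$. We show that some smaller parameter has a larger value of $\Omega$. We have $\Omega'=2(1-\theta)\sigma_1A_1-\sigma_2A_2$.

*Case 1: $\sigma_1\le0$.* Since $\sigma_2\ge0$ and the two are not both zero, $\Omega'(\alpha)<0$.

*Case 2: $\sigma_1>0$ and $A_1\ge1$.* Then $A_2\ge A_1$ and $\sigma_2>2\sigma_1$, so again $\Omega'(\alpha)<0$.

*Case 3: $\sigma_1>0$ and $A_1<1$.* The function $A_1$ exceeds $A_1(\alpha)$ at zero and is below it just to the left of $\alpha$. Hence $A_1(\alpha')=A_1(\alpha)$ for some $\alpha'<\alpha$. Since $A_2/A_1^2$ is strictly increasing, $A_2(\alpha')<A_2(\alpha)$. By (16), $\Omega(\alpha')>\Omega(\alpha)$.

This proves b).

*Sharpness.* Take $a$ constant, $b$ uniform and $P$ linear. Direct integration gives
$$A_1=\frac1{(1-\alpha)(1+2\alpha)},\qquad A_2=\frac1{(1-\alpha)^2(1+4\alpha)},\qquad\theta=\frac{2p^*}{B+p^*}.$$
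Varying the slope of $P$ produces every $\theta\in(0,1)$. The unique minimizer of $A_2$ is $1/6$. By (16), the minimizers of $L$ tend to $1/6$ as $\theta\to0$, and the maximizers of $\Omega$ tend to $1/6$ as $\theta\to1$. ∎

In this example, $L(1/6)/L(0)\to108/125$ as $\theta\to0$. Fairness then removes $13.6\%$ of the leading-order welfare loss. The gain comes with larger purchases, since $A_1'(0)<0$. By (15), if all aggregators move from zero to a small positive $\alpha$, the price rises and the users' mean surplus falls. This agrees in direction with the simulations in [1] in which both aggregators raise $\alpha$, even though each aggregator gains by making the move alone.

## V. Conclusion and Future Work

Under Assumption 1, proportional fairness is the point at which the number of aggregators needed for efficiency starts to grow with the population. It is logarithmic at $\alpha=1$ and polynomial above. For many aggregators with a continuum of users, every $\alpha\in(0,1)$ makes aggregation beneficial to all active users. With independent quadratic coefficients, both the regulator and each aggregator prefer a small positive $\alpha$ to zero.

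It remains open how the threshold changes with several periods or network congestion, where a user can be marginal in some markets and not in others. Another question is whether marginal users would sort themselves into the fairest aggregators when membership is a choice.
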